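# Selecting among arbitrary symmetric moving-window estimators of a Gaussian spectral density matrix by the cross-validated log likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an oracle inequality for the cross-validated log likelihood (CVLL) that requires no continuity or stability of the competing estimators. The series is Gaussian, its spectral density matrix is bounded below, and its autocovariances have a bounded first moment in the lag. A candidate is any measurable symmetric function of the $m$ neighbouring discrete Fourier transforms whose values have eigenvalues bounded below. Frequencies next to $0$ and $\pi$ are omitted. For fixed dimension, polynomially many candidates and $m=o(n/\log n)$, the total Kullback–Leibler loss of the selected estimator is, with high probability, at most $1+\varepsilon$ times the smallest loss plus $O(\varepsilon^{-1}\log^2 n)$. With a larger remainder, the dimension may grow like $(n/m)^2/\log n$. At $m\asymp n^{4/5}$ this limit is sharp up to logarithmic factors, and the result fails for Lipschitz kernels that vanish at their end-points. The proof rests on a general fact: for independent data with locally bounded likelihood ratios, bounded leave-one-out errors of any symmetric moving-window procedure satisfy Freedman's inequality, with a constant free of the window length.

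*Keywords:* algorithmic stability; cross-validation; Kullback–Leibler divergence; martingale; multivariate time series; oracle inequality; spectral density matrix

## 1. Introduction

Suppose that we observe $n$ consecutive values of a stationary series with $r$ components, and wish to estimate its spectral density matrix (sdm) $f(\lambda)$ without a parametric model. Most estimators that exploit structure among the components have the form

$$\hat g(\lambda)=G(\hat f(\lambda)),\tag{1}$$

where $\hat f(\lambda)$ is an average of $m$ periodogram matrices and the map $G$ imposes the structure. Both $G$ and $m$ have to be chosen from the data.

Hurvich (1985), Beltrão and Bloomfield (1987) and Robinson (1991) studied the cross-validated log likelihood (CVLL) for choosing the amount of smoothing when $r=1$. Matsuda, Yajima and Tong (2006) proposed it for choosing $G$. Its attraction is that it can be computed for any $G$, even when there are no parameters to count. They showed that it ranks correct models by their estimation error, provided that $G$ has three continuous derivatives, $r$ is fixed, and $m$ is of order $n^\beta$ with $1/2<\beta<3/4$.

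Many maps in current use are not differentiable. The graphical lasso (Jung *et al.* 2015) has kinks. Hard thresholding has jumps, and Sun *et al.* (2018) tune it by a splitting of frequencies that they justify heuristically. A likelihood fit under a non-convex constraint jumps when the optimizer passes from one local maximum to another.

The general theory of leave-one-out estimation does not close this gap. It relies on stability, meaning that one observation has little effect on the fit; see Devroye and Wagner (1979), Bousquet and Elisseeff (2002), Avelin and Viitasaari (2022) and the survey of Lei (2025). For a rule fitted to the whole sample some such condition is needed, since otherwise the variance can be inflated by a factor of $n$ (Pintelas 2026). For local rules, the bounds known to us deteriorate as the window grows (Celisse and Mary-Huard 2018; Ordentlich 2020). An argument using only $m$-dependence leaves an error of order $m$ in the CVLL. The losses to be compared are of order $n/m$, which is far smaller at the usual bandwidth $m\asymp n^{4/5}$.

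Our purpose is to show that, with equal weights in the average, the CVLL needs no regularity of $G$ beyond measurability and a lower bound on its values. The results have three features. First, the inequality holds in finite samples, simultaneously over structures, tuning constants and bandwidths, and no candidate has to be correct. Secondly, the dimension may grow, and at $m\asymp n^{4/5}$ we locate the dimension at which the result breaks down, up to logarithmic factors. Thirdly, the underlying concentration inequality is not specific to spectra. It holds for moving windows on a lattice of any dimension.

The reason is the sharp edge of the window. Exchange the observation that was left out with the one that has just entered the window. The exchanged errors form a martingale, because the entering observation is new. The differences between the original and the exchanged errors form reverse martingales, because the next windows contain both observations and cannot detect the exchange. Forward validation is due to Blum *et al.* (1999), among others, and the splitting of a sum into a forward and a backward martingale goes back to Lyons and Zheng (1988). Likelihood-ratio weights for exchanged observations are used in conformal prediction (Tibshirani *et al.* 2019). We have not seen these ideas combined for leave-one-out sums.

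Section 2 defines the criterion and Section 3 states its properties. Section 4 gives examples, Section 5 the inequality for general moving windows, and Section 6 some concluding remarks. Lemmas are collected in Section 7, and the theorems are proved in Section 8.

## 2. The CVLL criterion

We write $E_r$ for the identity matrix, $A^*$ for the conjugate transpose, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. Inequalities between Hermitian matrices refer to the positive semi-definite order.

Let $\{X_t\}$ be a real $r$-variate stationary series with $\Gamma(h)=\operatorname{cov}(X_{t+h},X_t)$ and $f(\lambda)=(2\pi)^{-1}\sum_h\Gamma(h)e^{-\mathrm ih\lambda}$. With $\lambda_k=2\pi k/n$, put

$$W_k=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-\mathrm i\lambda_kt},\qquad I_k=W_kW_k^*,\qquad f_k=f(\lambda_k).$$

Let the even number $M\ge2$ be the largest bandwidth considered, and let $J=\{j: M/2<j<(n-M)/2\}$. We omit the other frequencies so that no window reaches $0$ or $\pi$, beyond which the $W_k$ repeat as complex conjugates.

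**Definition 1 (Fitting rule).** A rule $G$ consists of an even bandwidth $m$, $2\le m\le M$, and measurable maps $G_j$, $j\in J$, from $(\mathbb C^r)^m$ to the positive definite matrices. Each $G_j$ is invariant under permutations of its $m$ arguments. The leave-one-out and the ordinary estimates are

$$\hat g_{-j}=G_j(W_k:0<|k-j|\le m/2),\qquad \hat g_j=G_j(W_{j-m/2},\dots,W_{j+m/2-1}).$$

The leave-one-out smoothed periodogram with weights $w_k$ is

$$\hat f_{-j}=\sum_{0<|k|\le m/2}w_kI_{j+k}\Big/\sum_{0<|k|\le m/2}w_k .\tag{2}$$

Unless we say otherwise, $w_k=1$. Every measurable positive definite estimator of the form (1) is then a rule.

**Definition 2 (CVLL and loss).** For a rule $G$, let

$$\mathrm{CVLL}(G)=\sum_{j\in J}\{\log\det\hat g_{-j}+\operatorname{tr}(I_j\hat g_{-j}^{-1})\},$$

and let $\mathrm{CVLL}_0$ be the same sum with $f_j$ in place of $\hat g_{-j}$. With $\ell(f,g)=\operatorname{tr}(fg^{-1})-r-\log\det(fg^{-1})$, the losses of the two estimates are

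$$L(G)=\sum_{j\in J}\ell(f_j,\hat g_{-j}),\qquad L^\circ(G)=\sum_{j\in J}\ell(f_j,\hat g_j).$$

The losses are random. Divided by $n$, they are discrete versions of the Kullback–Leibler divergence between the true and the fitted process. Direct calculation gives

$$\Delta(G):=\mathrm{CVLL}(G)-\mathrm{CVLL}_0-L(G)=\sum_{j\in J}\operatorname{tr}\{(I_j-f_j)A_j\},\qquad A_j=\hat g_{-j}^{-1}-f_j^{-1}.\tag{3}$$

Since $\mathrm{CVLL}_0$ does not involve $G$, the criterion works when $\Delta(G)$ is small relative to $L(G)$. Given a finite family $\mathcal G$ of rules, $\hat G$ denotes any minimizer of the CVLL over $\mathcal G$.

## 3. Properties of the CVLL

The series, its dimension and the family $\mathcal G$ may all depend on $n$, but the constant $K$ below does not. Put

$$s=r+\log n,\qquad \gamma=\frac Mn\sqrt{s\log n},\qquad \rho=\frac{s^{3/2}\log(n\,\#\mathcal G)}{\sqrt{\log n}} .$$

**Assumption 1.** $\{X_t\}$ is Gaussian.

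**Assumption 2.** $\sum_h(1+|h|)\|\Gamma(h)\|\le K$, and $f(\lambda)\ge3K^{-1}E_r$ for all $\lambda$.

**Assumption 3.** The values of every rule in $\mathcal G$ are at least $K^{-1}E_r$.

**Assumption 4.** $\gamma\le1$.

Assumption 3 is the only condition placed on the maps $G_j$ beyond Definition 1. It can be enforced by raising small eigenvalues.

**Theorem 1.** *Under Assumptions 1–4 there are constants $C$ and $n_0$, depending only on $K$, with the following property. For $n\ge n_0$ and $0<\varepsilon<1$, with probability at least $1-n^{-2}$,*

$$|\Delta(G)|\le\varepsilon L(G)+C\rho/\varepsilon\qquad\text{for all }G\in\mathcal G,\tag{4}$$

*and, for all $G\in\mathcal G$ whose values are also at most $KE_r$,*

$$|L^\circ(G)-L(G)|\le(\varepsilon+C\gamma)L(G)+C\rho/\varepsilon .\tag{5}$$

The proof is in Section 8. For an unstable rule, $\hat g_j$ and $\hat g_{-j}$ can be far apart at many frequencies. By (5) their total losses are nevertheless close when $\gamma$ is small. The following consequences of (4) are immediate.

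**Corollary 1.** *On the event of Theorem 1:*

1. *$(1-\varepsilon)L(\hat G)\le(1+\varepsilon)\min_{G\in\mathcal G}L(G)+2C\rho/\varepsilon$;*
2. *$\mathrm{CVLL}(G)>\mathrm{CVLL}(G')$ for all $G,G'\in\mathcal G$ with $(1-\varepsilon)L(G)>(1+\varepsilon)L(G')+2C\rho/\varepsilon$.*

Part 2 is a finite-sample counterpart of Corollary 1 of Matsuda *et al.* (2006). For fixed $r$ and polynomially many candidates, $\rho=O(\log^2n)$, whereas the smallest loss is typically of order $n^{1/5}$.

For a large class of rules the remainder is negligible in growing dimension as well.

**Definition 3 (Diagonal-preserving rule).** A rule is diagonal-preserving if its values lie between $K^{-1}E_r$ and $KE_r$, and the diagonal entries of $\hat g_{-j}$ are those of $\hat f_{-j}$ truncated to $[2/K,K/2]$.

The off-diagonal entries, which carry the dependence among the components, are otherwise unrestricted.

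**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\mathcal G$ consists of at most $n^K$ diagonal-preserving rules, and that*

$$(r+\log^3n)\log n=o\{(n/M)^2\}.\tag{6}$$

*Then $L(\hat G)/\min_{\mathcal G}L(G)\to1$ and $L^\circ(\hat G)/\min_{\mathcal G}L^\circ(G)\to1$ in probability.*

With unequal weights, a function of (2) is no longer symmetric. A weaker bound survives if the weights stay away from zero, as they do under Assumption 4 of Matsuda *et al.* (2006).

**Theorem 3.** *Let Assumptions 1 and 2 hold with $r$ fixed and $m=M=o(n)$, and let $K^{-1}\le w_k\le K$ in (2). Let $\hat g_{-j}=G_j(\hat f_{-j})$ for arbitrary measurable maps $G_j$ with positive definite values. If the non-random numbers $\sigma_j$ satisfy $\mathrm P(\|A_j\|\le\sigma_j\text{ for all }j\in J)\to1$, then*

$$\Delta(G)=O_p\Big\{\Big(\log m\sum_{j\in J}\sigma_j^2\Big)^{1/2}\Big\}.$$

**Remark 1.** An estimator with the usual uniform rate has $\sigma_j=C(m^{-1}\log n)^{1/2}$. Theorem 3 then gives $\Delta(G)=O_p\{(n/m)^{1/2}\log n\}$, which is $o_p(n/m)$ when $m=o(n/\log^2n)$. Matsuda *et al.* obtained this conclusion from a third-order Taylor expansion of $G$.

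Neither the limit on the dimension nor the sharp edge of the window can be dropped.

**Theorem 4.** *Let $m=M=2\lfloor n^{4/5}\rfloor$ and $K=30$. In each of the following cases there are a series satisfying Assumptions 1 and 2 and five diagonal-preserving candidates, depending on $n$ and $j$, such that $L(\hat G)/\min_{\mathcal G}L(G)\to\infty$ in probability.*

*(i) The weights are equal and $r=\lceil C_0(n/m)^2\log n\rceil$, where $C_0$ is a sufficiently large constant.*

*(ii) $r=2$, and the candidates are functions of (2) with $w_k=u(k/m)$. Here $u\ge0$ is any given Lipschitz function on $\mathbb R$ that vanishes outside $(-1/2,1/2)$ and has $u(0)=1$.*

Case (i) misses condition (6) only by a factor of order $\log^2n$. In that dimension a single vector $W_k$ reveals roughly where in the window it lies, so symmetry ceases to restrain the rule. Case (ii) includes the cosine weights used in the simulations of Matsuda *et al.* It does not affect their smooth maps $G$, but it shows that such weights give no guarantee for arbitrary ones.

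## 4. Examples of fitting rules

**Example 1 (Sdm models with parameters).** Let $G(\theta,\cdot)$ describe an sdm model, such as separable correlation, with small eigenvalues raised to $1/K$. Treat each pair $(\theta,m)$ in a grid of polynomial size as one candidate. Since (4) is simultaneous, it holds at any grid point chosen from the data. No rate of convergence is required of the estimate of $\theta$.

**Example 2 (Thresholding and the graphical lasso).** Hard or soft thresholding of the off-diagonal entries of $\hat f_{-j}$ leaves the diagonal unchanged. So does the graphical lasso with unpenalized diagonal. Truncate the diagonal as in Definition 3, and multiply the off-diagonal entries by the largest factor in $[0,1]$ for which the eigenvalue bounds hold. The result is diagonal-preserving. By Theorem 2, the CVLL chooses the method, the tuning constant (from a polynomial grid) and the bandwidth with asymptotically minimal loss. If $M\asymp n^{1/2}$, any $r=o(n/\log n)$ is allowed. If $M\asymp n^{1/3}$, the dimension may exceed $n$.

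**Example 3 (Directed graphs).** Bach and Jordan (2004) fit directed acyclic graphs to a smoothed periodogram. With cycles or latent components the likelihood may have several maxima, and the constraint set may be singular. Let $G_j$ be whatever a given deterministic program returns from $\hat f_{-j}$, with small eigenvalues raised. Theorem 1 applies whether or not the program finds the global maximum. For a fixed number of vertices, a search over all graphs and all bandwidths up to $M$ costs a remainder of order $\log^2n$.

**Example 4 (Rules with internal selection).** A rule may run a stepwise graph search, or estimate a number of factors, separately within each window. It may also replace $\hat f_{-j}$ by a robust scatter matrix of the $W_k$. Such a procedure counts as one candidate, however many models it examines.

## 5. General moving windows

Let $\xi_k$, $k\in\mathbb Z^d$, be independent random elements of a measurable space, with laws $P_k$. Fix an integer $p\ge1$ and a finite set $J\subset\mathbb Z^d$. Put $Q_j=j+\{-p,\dots,p\}^d$ and $S_j=(\xi_k)_{k\in Q_j\setminus\{j\}}$. Assume that, for some $\kappa\ge1$,

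$$P_k\le\kappa P_l\qquad\text{whenever }k,l\in Q_j\text{ for some }j\in J.\tag{7}$$

A *window function* is a real measurable function $\psi_j(x;S)$ that is symmetric in the $(2p+1)^d-1$ coordinates of $S$.

**Theorem 5.** *Assume (7). Let $\psi_j$, $j\in J$, be window functions with $|\psi_j|\le B$ and $\int\psi_j(x;S)P_j(\mathrm dx)=0$ for every $S$. Put $v_j(S)=\int\psi_j(x;S)^2P_j(\mathrm dx)$ and $\alpha=12(9\kappa^2)^d$. Then, for $|t|\le1/(2\alpha B)$,*

$$\mathrm E\exp\Big\{t\sum_{j\in J}\psi_j(\xi_j;S_j)-2\alpha t^2\sum_{j\in J}v_j(S_j)\Big\}\le1 .\tag{8}$$

Apart from the constant, (8) is the inequality of Freedman (1975) for martingales. It is the bound we would have if every fit were tested on an independent new observation. The constant does not depend on the window length or on the sample space.

**Remark 2 (Arbitrary losses).** Let $c(x,\theta)$ be a loss and $\theta_j$ fixed actions. Suppose that $c(x,\theta)-c(x,\theta_j)$ is bounded in modulus by $B$, and that under $P_j$ it has mean $e_j(\theta)$ and variance at most $Be_j(\theta)$. Consider a finite family $\mathcal G$ of symmetric rules, each with its own $p$ satisfying (7). Let $\hat G$ minimize $\sum_jc(\xi_j,G_j(S_j))$, and put $L(G)=\sum_je_j(G_j(S_j))$. For $0<\varepsilon<1$, apply (8) to the centred loss differences with $t=\pm\varepsilon/(4\alpha B)$. With probability at least $1-\delta$,

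$$(1-\varepsilon)L(\hat G)\le(1+\varepsilon)\min_{\mathcal G}L(G)+8\alpha B\varepsilon^{-1}\log(2\#\mathcal G/\delta).$$

For example, take an arbitrary image with values in $[-1,1]$, observed in independent standard Cauchy noise, with absolute loss and actions in $[-1,1]$. The conditions hold, with $\theta_j$ the true pixel value and $e_j(\theta)\asymp(\theta-\theta_j)^2$. This justifies choosing, from a single noisy image, the radius of a clipped "donut" median filter with square window, as in Batson and Royer (2019).

## 6. Concluding remarks

With equal weights, the CVLL compares estimators by their actual Kullback–Leibler loss, however irregular the computation that produced them. Three limitations remain. The spectral results use Gaussianity to compare the Fourier transforms with independent vectors. Our constants are not meant for numerical use. For unequal weights bounded away from zero we have only Theorem 3, and we do not know whether the full oracle inequality holds.

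## 7. Lemmas

Lemmas 1 and 2 are in the setting of Section 5, with the $\xi_k$ taken as coordinates on a product space. For $j\in J$ put $j'=j+(p,0,\dots,0)$, and let $\tau_j$ exchange $\xi_j$ and $\xi_{j'}$. Choose a version of $z_j=\mathrm dP_j/\mathrm dP_{j'}$ with values in $[1/\kappa,\kappa]$. For a bounded random variable $\Phi_j$ attached to $j$, define

$$\Phi_j^\dagger=R_j\cdot(\Phi_j\circ\tau_j),\qquad R_j=z_j(\xi_{j'})/z_j(\xi_j)\in[\kappa^{-2},\kappa^2].$$

Since $\{z_j(y)/z_j(x)\}P_j(\mathrm dx)P_{j'}(\mathrm dy)=P_{j'}(\mathrm dx)P_j(\mathrm dy)$, we have

$$\mathrm E(\Phi_j^\dagger Y)=\mathrm E(\Phi_jY)\qquad\text{for all bounded }Y\text{ with }Y\circ\tau_j=Y.\tag{9}$$

**Lemma 1.** *Let $\phi_j$ be bounded window functions, $\Phi_j=\phi_j(\xi_j;S_j)$, $D_j=\Phi_j-\Phi_j^\dagger$ and $N=3^d$. If $|D_j|\le1/(2N)$ for all $j$, then $\mathrm E\exp\sum_{j\in J}(D_j-ND_j^2)\le1$.*

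*Proof.* Assign $j$ to the cube with label $(\lfloor j_1/p\rfloor,\dots,\lfloor j_d/p\rfloor)$, and give it as colour this label modulo 3. List the sites of $J$ of one colour in order of non-decreasing first coordinate. We claim that $D_i\circ\tau_j=D_i$ whenever $i$ comes after $j$.

If $i$ and $j$ lie in different cubes, they differ by more than $2p$ in some coordinate, so neither $j$ nor $j'$ belongs to $Q_i$. If they lie in the same cube, then $0\le i_1-j_1<p$ and the other coordinates differ by less than $p$. Hence both $j$ and $j'$ belong to $Q_i\setminus\{i,i'\}$. The variable $D_i$ is symmetric in these coordinates, which proves the claim.

By (9), $D_j$ is therefore orthogonal to the product of the factors $1+ND_i$ over the later sites. Removing the factors one at a time, beginning with the first, gives $\mathrm E\prod(1+ND_j)=1$, where the product is over one colour. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we get $\mathrm E\exp\{N\sum(D_j-ND_j^2)\}\le1$ for each colour. Average the $N$ exponents and use convexity. □

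Call a window function $\phi_j$ *$a$-admissible* if $|\phi_j|\le1/a$ and $\int(\phi_j+a\phi_j^2)(x;S)P_j(\mathrm dx)\le0$ for every $S$.

**Lemma 2.** *Let $\alpha_d=12(9\kappa^2)^d$. If all $\phi_j$ are $\alpha_d$-admissible, then $\mathrm E\exp\sum_{j\in J}\phi_j(\xi_j;S_j)\le1$.*

*Proof.* We use induction on $d$. For $d=0$ there is a single variable and $S$ is empty. The assertion then follows from $e^x\le1+x+x^2$ for $|x|\le1$.

Let $d\ge1$, $N=3^d$ and $\beta=18N(1+\kappa^2)$, so that $\beta\le\alpha_d$. Put

$$\chi_j=2\phi_j+18N\phi_j^2,\qquad\psi_j=2\phi_j+\beta\phi_j^2 .$$

Both are bounded in modulus by $3|\phi_j|$. Write $\Phi_j$ and $\Psi_j$ for the values of $\phi_j$ and $\psi_j$ at $(\xi_j;S_j)$, and let $D_j$ be the difference of Lemma 1 formed from $\chi_j$. Then

$$|D_j|\le3(1+\kappa^2)/\alpha_d\le1/(6N),\qquad D_j^2\le18\Phi_j^2+18\kappa^2(\Phi_j^2)^\dagger .$$

It follows that

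$$2\Phi_j\le(D_j-ND_j^2)+\Psi_j^\dagger .$$

By convexity and Lemma 1, it remains to prove that $\mathrm E\exp\sum_j\Psi_j^\dagger\le1$.

Let $\mathcal F_h=\sigma(\xi_k:k_1<h+p)$. If $j_1=h$, then $\Psi_j^\dagger$ is $\mathcal F_{h+1}$-measurable and equals $\tilde\psi_j(\xi_{j'})$, where

$$\tilde\psi_j(y)=\psi_j\big(y;(\xi_k)_{k\in Q_j\setminus\{j'\}}\big)\,z_j(y)/z_j(\xi_j).$$

Fix the variables generating $\mathcal F_h$, which include $\xi_j$. Then $\tilde\psi_j$ is a window function at the site $j'$ of the $(d-1)$-dimensional lattice $\{k:k_1=h+p\}$. Its window is a face of $Q_j$, so (7) holds there.

This function is $\alpha_{d-1}$-admissible. Indeed, $|\tilde\psi_j|\le3\kappa^2/\alpha_d\le1/\alpha_{d-1}$, and

$$z_j(\xi_j)\int(\tilde\psi_j+\alpha_{d-1}\tilde\psi_j^2)\,\mathrm dP_{j'}\le\int(\psi_j+\alpha_{d-1}\kappa^2\psi_j^2)\,\mathrm dP_j\le\int\{2\phi_j+(\beta+\alpha_d)\phi_j^2\}\,\mathrm dP_j\le0 .$$

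The induction hypothesis gives $\mathrm E\{\exp\sum_{j:j_1=h}\Psi_j^\dagger\mid\mathcal F_h\}\le1$. Successive conditioning over $h$ completes the proof. □

We now return to time series. From here on, $c$ and $C$ are positive constants that depend only on $K$, unless stated otherwise. Assumption 2 gives $K>4$, $\|f\|\le K/(2\pi)$ and $\|f_k-f_l\|\le K|k-l|/n$.

Let $\mathrm P_0$ be the law under which the $W_k$, $0<k<n/2$, are independent circular complex normal vectors with mean zero and covariances $f_k$. The next lemma is a quantitative form, for a band of frequencies, of the contiguity proved for $r=1$ by Choudhuri *et al.* (2004).

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $U$ be a set of at most $q\le n/(4K^2)$ integers in $(0,n/2)$. For every event $\mathcal A$ determined by $(W_k)_{k\in U}$,*

$$\mathrm P(\mathcal A)\le\exp(2K^4rq^2/n^2)\,\mathrm P_0(\mathcal A)^{1/2}.$$

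*Proof.* For $k,l\in U\cup(-U)$ we have $\mathrm EW_k=0$ and

$$\mathrm E(W_kW_l^*)=\frac1{2\pi n}\sum_{t,t'=1}^n\Gamma(t-t')e^{-\mathrm i\lambda_kt+\mathrm i\lambda_lt'} .$$

If $t$ ran over all of $\mathbb Z$, this would equal $1_{\{k=l\}}f_k$. At most $|h|$ of the added terms have $t-t'=h$. Hence

$$\|\mathrm E(W_kW_l^*)-1_{\{k=l\}}f_k\|\le K/n.\tag{10}$$

Since $W_{-k}=\overline W_k$, the vector $(W_k)_{k\in U\cup(-U)}$ is an invertible linear image of the real and imaginary parts of $(W_k)_{k\in U}$. Let $\Sigma$ and $\Sigma_0$ be its covariance matrices under $\mathrm P$ and $\mathrm P_0$, and put $H=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. By (10), every $r\times r$ block of $H$ has norm at most $K^2/n$. Thus $\|H\|\le1/2$ and $\|H\|_F^2\le4K^4rq^2/n^2$.

With $h_i$ the eigenvalues of $H$, the likelihood ratio of the two laws of $(W_k)_{k\in U}$ has second moment $\prod_i(1-h_i^2)^{-1/2}\le\exp\|H\|_F^2$ under $\mathrm P_0$. Apply the Cauchy–Schwarz inequality. □

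**Lemma 4.** *Let $K^{-1}E_r\le f\le KE_r$, $g\ge K^{-1}E_r$ and $A=g^{-1}-f^{-1}$. Then $\|A\|\le K$ and $\operatorname{tr}(AfAf)\le2K^2\ell(f,g)$. If also $g\le KE_r$, then $c\|g-f\|_F^2\le\ell(f,g)\le C\|g-f\|_F^2$.*

*Proof.* Both inverses lie between $0$ and $KE_r$, so $\|A\|\le K$. The eigenvalues $\mu_i$ of $fg^{-1}$ lie in $(0,K^2]$, and

$$\operatorname{tr}(AfAf)=\sum_i(\mu_i-1)^2,\qquad\ell(f,g)=\sum_i\int_1^{\mu_i}\frac{x-1}x\,\mathrm dx .$$

The $i$th integral lies between $(\mu_i-1)^2/\{2\max(1,\mu_i)\}$ and $(\mu_i-1)^2/\{2\min(1,\mu_i)\}$. If $g\le KE_r$, then $\mu_i\ge K^{-2}$, and $\operatorname{tr}(AfAf)=\|f^{1/2}g^{-1}(f-g)f^{-1/2}\|_F^2$ is comparable to $\|g-f\|_F^2$. □

**Lemma 5.** *Let $Y_1,\dots,Y_h$ be independent centred circular complex normal $r$-vectors with covariances between $K^{-2}E_r$ and $K^2E_r$, and let $T=\sum_kY_kY_k^*$. For Hermitian $y$, the total variation distance between the laws of $T+y$ and $T$ is at most $C(1+\|y\|)h^{-1/2}$, where $C$ depends only on $K$ and $r$.*

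*Proof.* The density of each $Y_k$ is at least $K^{-4r}$ times the normal density with covariance $K^{-2}E_r$. Represent each law as the corresponding mixture, and condition on the mixture labels. Then $T=K^{-2}V+T'$, where $V$ is a standard complex Wishart matrix with $\nu$ degrees of freedom and $T'$ is independent of $V$. The number $\nu$ is binomial with parameters $h$ and $K^{-4r}$, so $\nu\ge K^{-4r}h/2$ except with probability $C/h$. We may assume that $h$ is large enough for this to imply $\nu\ge r+2$.

The density of $V$ is proportional to $(\det v)^{\nu-r}e^{-\operatorname{tr}v}$. Extended by zero, it is continuously differentiable on the Hermitian matrices. Its $L^1$ distance from its translate by $K^2y$ is therefore at most $K^2\,\mathrm E|\operatorname{tr}[y\{(\nu-r)V^{-1}-E_r\}]|$.

By Lemma 2.10 of Tulino and Verdú (2004), $\mathrm E\operatorname{tr}V^{-1}=r/(\nu-r)$ and $\mathrm E\operatorname{tr}V^{-2}=r\nu/\{(\nu-r)^3-(\nu-r)\}$. Hence

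$$\mathrm E\|(\nu-r)V^{-1}-E_r\|_F^2=\frac{r\{r(\nu-r)+1\}}{(\nu-r)^2-1}\le\frac C\nu ,$$

and the Cauchy–Schwarz inequality finishes the proof. □

## 8. Proofs of theorems

**Proof of Theorem 5.** Put $\phi_j=t\psi_j-2\alpha t^2v_j$. Since $|t|B\le1/(2\alpha)$, we have $|\phi_j|\le1/\alpha$ and

$$\int(\phi_j+\alpha\phi_j^2)\,\mathrm dP_j=\alpha t^2v_j(4\alpha^2t^2v_j-1)\le0 .$$

Lemma 2 applies. □

**Proof of Theorem 1.** *Step 1: bands.* Let $q=\lfloor n(\log n/s)^{1/2}/(4K^2)\rfloor$. Assumption 4 gives $n(\log n/s)^{1/2}\ge M\log n$, so $q\ge2M$ for large $n$. Divide $J$ into at most $1+n/q\le C(s/\log n)^{1/2}$ intervals, each containing at most $q-M$ integers.

Fix one interval $J'$, and extend it by $M/2$ on each side to a set $U$. Then $U\subset(0,n/2)$ and $\#U\le q$. Write $\Delta'$, $L'$ and $L^{\circ\prime}$ for the sums restricted to $J'$. They depend only on $(W_k)_{k\in U}$. In Steps 2–4 we work under $\mathrm P_0$.

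*Step 2: truncation.* Let $\varphi_k$ be the density of $W_k$. Let $\Omega$ be the set of $x\in\mathbb C^r$ such that $|x|^2\le C_1s$ and

$$|\log\varphi_k(x)-\log\varphi_l(x)|\le C_1\gamma\qquad\text{for all }k,l\in U\text{ with }|k-l|\le M.$$

We claim that, if $C_1$ is large enough, $\mathrm P_0(W_i\notin\Omega)\le n^{-8}$ for every $i\in U$.

For a Hermitian matrix $A$, the form $W_i^*AW_i$ is a linear combination of $r$ independent standard exponential variables, with coefficients at most $K\|A\|$ in modulus. By Bernstein's inequality,

$$|W_i^*AW_i-\operatorname{tr}(Af_i)|\le C\|A\|\sqrt{s\log n}\tag{11}$$

except with probability $n^{-10}$. Taking $A=E_r$ bounds $|W_i|^2$. Next take $A=f_l^{-1}-f_k^{-1}$, so that $\|A\|\le CM/n$. Then

$$\log\frac{\varphi_k(W_i)}{\varphi_l(W_i)}=\{W_i^*AW_i-\operatorname{tr}(Af_i)\}+\operatorname{tr}\{A(f_i-f_k)\}+\ell(f_k,f_l).$$

On the event (11), the three terms are bounded in modulus by $C\gamma$, $CrMq/n^2$ and $CrM^2/n^2$. The last two are also at most $C\gamma$. A union bound over $k$ and $l$ proves the claim.

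Condition on the event that $W_k\in\Omega$ for all $k\in U$, whose complement has probability at most $n^{-7}$. The $W_k$ remain independent. Their conditional laws $P_k$ satisfy (7) with $d=1$, $p=m/2$ and $\kappa=e^{C\gamma}\le e^C$.

*Step 3: the cross term.* Fix $G$, and regard $A_j$ as a function of the $m$ arguments $S$ of $G_j$. Put $\psi_j(x;S)=x^*A_jx-\operatorname{tr}(A_jf_j)$. This is a window function, and $|\psi_j|\le Cs$ for $x\in\Omega$.

Under $\varphi_j$ it has mean zero and variance $v=\operatorname{tr}(A_jf_jA_jf_j)\le K^4r$. Since $r\le n^2$ by Assumption 4, its mean $\bar\psi_j$ under $P_j$ satisfies

$$|\bar\psi_j|\le2(n^{-8}v)^{1/2}\le2K^2n^{-3}.$$

Its variance under $P_j$ is at most $2v$, which is at most $4K^2\ell(f_j,G_j(S))$ by Lemma 4.

Put $\zeta=8\log(n\,\#\mathcal G)$, and apply Theorem 5 to $\psi_j-\bar\psi_j$ with $t=\pm c\varepsilon/s$ for a small $c$. By (3) and Markov's inequality, with conditional probability at least $1-2e^{-\zeta}$,

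$$|\Delta'(G)|\le\varepsilon L'(G)+Cs\zeta/\varepsilon.\tag{12}$$

*Step 4: the ordinary estimate.* Suppose that the values of $G$ are at most $KE_r$. Then $\ell_j=\ell(f_j,\hat g_{-j})$ lies in $[0,Cr]$. The exchange $\tau_j$ turns $\hat g_{-j}$ into $\hat g_j$, so $\ell_j^\dagger=R_j\,\ell(f_j,\hat g_j)$. Put $L^\dagger=\sum_{j\in J'}\ell_j^\dagger$, and note that $(\ell_j-\ell_j^\dagger)^2\le Cr(\ell_j+\ell_j^\dagger)$.

Apply Lemma 1 to $\Phi_j=\pm c\varepsilon\ell_j/s$ for a small $c$. With conditional probability at least $1-2e^{-\zeta}$,

$$|L'-L^\dagger|\le(\varepsilon/3)(L'+L^\dagger)+Cs\zeta/\varepsilon ,$$

and hence $|L'-L^\dagger|\le\varepsilon L'+Cs\zeta/\varepsilon$. Also $|L^{\circ\prime}-L^\dagger|\le(\kappa^2-1)L^\dagger\le C\gamma L^\dagger$. Therefore

$$|L^{\circ\prime}(G)-L'(G)|\le(\varepsilon+C\gamma)L'(G)+Cs\zeta/\varepsilon.\tag{13}$$

*Step 5: the true law.* The $\mathrm P_0$-probability that (12) or (13) fails for some $G$ is at most $n^{-7}+4\,\#\mathcal G\,e^{-\zeta}\le2n^{-7}$. Our choice of $q$ gives $2K^4rq^2/n^2\le(\log n)/8$. By Lemma 3, the $\mathrm P$-probability is at most $\sqrt2\,n^{1/8-7/2}$. There are fewer than $n$ intervals, so (12) and (13) hold on all of them with probability at least $1-n^{-2}$. Summing over the intervals gives (4) and (5). □

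**Proof of Theorem 2.** We first show that, with probability tending to one,

$$\min_{\mathcal G}L(G)\ge c\,rn/M.\tag{14}$$

Fix a component $a$ and an even $m\le M$, and put $Y_j=\hat f_{-j,aa}-f_{j,aa}$. Under $\mathrm P_0$, $Y_j$ is a constant plus a linear combination of independent exponential variables. Hence $\mathrm E_0Y_j^2\ge1/(K^2m)$ and $\mathrm E_0Y_j^4\le C(\mathrm E_0Y_j^2)^2$. By the Paley–Zygmund inequality, the event $\{Y_j^2\ge1/(2K^2m)\}$ has $\mathrm P_0$-probability at least $c$.

Consider the indices $j\in J$ with $j+M/2\le n/(4K^2)$; there are at least $cn$ of them. Within a residue class modulo $m+1$ the events are independent. By Hoeffding's inequality, at least $cn$ of them occur, except with $\mathrm P_0$-probability $ne^{-cn/M}$. Lemma 3, applied to the univariate series $\{X_{t,a}\}$, bounds the corresponding $\mathrm P$-probability by $Cne^{-cn/M}$. By (6), $n/M\gg\log^2n$ and $r\le n^2$, so the sum of these probabilities over all $a$ and $m$ tends to zero.

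For a diagonal-preserving rule with bandwidth $m$, Assumption 2 gives $|\hat g_{-j,aa}-f_{j,aa}|\ge\min(|Y_j|,1/K)$. Summing over $a$ and $j$ and using Lemma 4 proves (14).

Since $\#\mathcal G\le n^K$, we have $\rho M/(rn)\le C\gamma s/r$. This is $O(\gamma)$ if $r\ge\log n$, and $O(Mn^{-1}\log^2n)$ otherwise. Both bounds tend to zero by (6). As $\varepsilon$ is arbitrary, Theorem 1 and (14) give

$$\max_{\mathcal G}\frac{|\Delta(G)|+|L^\circ(G)-L(G)|}{L(G)}\to0$$

in probability. Both assertions follow. □

**Proof of Theorem 3.** In this proof constants may also depend on $r$. Replace $A_j$ by zero when $\|A_j\|>\sigma_j$; this changes $\Delta(G)$ with probability tending to zero. Put $F_j=\operatorname{tr}\{(I_j-f_j)A_j\}$ and $p=m/2$. Divide $J$ into a bounded number of intervals $J'$ such that Lemma 3 applies to the windows of each. By that lemma and Chebyshev's inequality, it suffices to prove

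$$\mathrm E_0\Big(\sum_{j\in J'}F_j\Big)^2\le C\log m\sum_{j\in J'}\sigma_j^2.\tag{15}$$

Clearly $\mathrm E_0F_j^2\le C\sigma_j^2$. Let $j=i+h$ with $h\ge1$. If $h>p$, then $F_i$ does not involve $W_j$, and $\mathrm E_0F_iF_j=0$.

Suppose that $h\le p$. The $h$ vectors with indices $i-p,\dots,j-p-1$ enter $F_i$ but not $F_j$. The $h$ vectors with indices $i+p+1,\dots,j+p$ enter $F_j$ but not $F_i$. Integrate out both groups, and fix all remaining vectors except $W_i$ and $W_j$. The conditional mean of $F_iF_j$ becomes

$$\mathrm E_0\big[\operatorname{tr}\{(I_i-f_i)\bar A_i(I_j)\}\operatorname{tr}\{(I_j-f_j)\bar A_j(I_i)\}\big],$$

where $\bar A_i(y)$ is the integrated value of $A_i$ with $I_j$ replaced by $y$, and likewise for $\bar A_j$.

The matrices $I_i-f_i$ and $I_j-f_j$ are independent and centred. We may therefore subtract $\bar A_i(0)$ and $\bar A_j(0)$ without changing the expectation, as in the covariance identity of Kumar *et al.* (2013). By Lemma 5,

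$$\|\bar A_i(y)-\bar A_i(0)\|\le C\sigma_i(1+\|y\|)h^{-1/2},$$

and similarly for $j$. Thus $|\mathrm E_0F_iF_j|\le C\sigma_i\sigma_j/h$. Summing over $i$ and $h\le p$ gives (15). □

**Proof of Theorem 4.** Take mutually independent Gaussian components. The first two are white noise with spectral density 1. In case (i), the others have spectral density $2+\cos\lambda$. Assumption 2 holds with $K=30$.

The first two coordinates of the $W_k$, $0<k<n/2$, are independent standard complex normal variables. The variable $\eta_k=2\operatorname{Re}I_{k,21}$ is a difference of two independent standard exponentials, with characteristic function $(1+t^2)^{-1}$. Differentiating at $t=1$, and using invariance of the law under complex conjugation, we get

$$\mathrm E(2I_{k,21}e^{-\mathrm i\eta_k})=\mathrm E(\eta_ke^{-\mathrm i\eta_k})=-\mathrm i/2.\tag{16}$$

In each case we construct an interval $J_0\subset J$ of $q\to\infty$ integers, statistics $T_j$ available to a candidate at $j$, and a real random variable $Z$, such that

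$$\sum_{j\in J_0}2I_{j,21}e^{\mathrm iT_j}=q\{-(\mathrm i/2)e^{\mathrm iZ}+o_p(1)\}.\tag{17}$$

*Case (i).* Put $y_k=(r-2)^{-1}\sum_{a\ge3}I_{k,aa}-2$, which has mean $(1-1/n)\cos\lambda_k$. If $C_0$ is large, Bernstein's inequality shows that, with probability tending to one, $|y_k-\cos\lambda_k|\le m/(5n)$ for all $0<k<n/2$.

Let $J_0=\{j:|j-n/4|\le m/10\}$ and $\mathcal B=\{0<k<n/2:|y_k|\le m/n\}$. In this range of $k$,

$$4|k-n/4|/n\le|\cos\lambda_k|\le2\pi|k-n/4|/n .$$

So on the above event $J_0\subset\mathcal B\subset\{k:|k-n/4|\le3m/10\}$. In particular, the window around every $j\in J_0$ covers $\mathcal B$. The statistic

$$T_j=\sum_{0<|k-j|\le m/2}\eta_k1_{\{|y_k|\le m/n\}}$$

is symmetric in the vectors $W_k$. On the same event it equals $Z-\eta_j$ for all $j\in J_0$, where $Z=\sum_{k\in\mathcal B}\eta_k$. Now (17) follows from (16) and the law of large numbers.

*Case (ii).* Let $J_0$ consist of $q=\lfloor m^{1/3}\rfloor$ consecutive integers, beginning at $j_0=\lfloor n/4\rfloor$. Let $T_j=\sum_{k\ne0}w_k\eta_{j+k}$, which is a function of $\hat f_{-j}$. Put $Z_j=T_j+\eta_j$ and $Z=Z_{j_0}$. Since $u$ is Lipschitz on $\mathbb R$, $\mathrm E(Z_j-Z)^2=O(q^2/m)=o(1)$ uniformly on $J_0$. By the Cauchy–Schwarz inequality, replacing $Z_j$ by $Z$ changes the left-hand side of (17) by $o_p(q)$. Again (17) follows.

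*The candidates.* Let $d_{j,a}$ be $\hat f_{-j,aa}$ truncated to $[2/K,K/2]$. Let $G^0$ return the diagonal matrix with these entries. For $\omega\in\{\pm1,\pm\mathrm i\}$, let $G^\omega$ agree with $G^0$ except at $j\in J_0$, where its $(1,2)$ entry is

$$\delta\omega e^{\mathrm iT_j}(d_{j,1}d_{j,2})^{1/2},\qquad\delta=1/10,$$

and its $(2,1)$ entry is the conjugate. All five candidates are diagonal-preserving. Inverting the $2\times2$ block shows that $\mathrm{CVLL}(G^\omega)-\mathrm{CVLL}(G^0)$ equals

$$q\log(1-\delta^2)+\frac1{1-\delta^2}\sum_{j\in J_0}\Big\{\delta^2\Big(\frac{I_{j,11}}{d_{j,1}}+\frac{I_{j,22}}{d_{j,2}}\Big)-\frac{\delta\operatorname{Re}(2\omega I_{j,21}e^{\mathrm iT_j})}{(d_{j,1}d_{j,2})^{1/2}}\Big\}.$$

For $a=1,2$ we have $\mathrm E(d_{j,a}-1)^2=O(1/m)$, so replacing $d_{j,a}$ by 1 changes this by $o_p(q)$. One of the four values of $\omega$ satisfies $\operatorname{Re}\{-\mathrm i\omega e^{\mathrm iZ}/2\}\ge2^{-3/2}$. By (17),

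$$\min_\omega\mathrm{CVLL}(G^\omega)-\mathrm{CVLL}(G^0)\le q\Big\{\frac{2\delta^2-2^{-3/2}\delta}{1-\delta^2}+o_p(1)\Big\}.$$

The constant is negative, so $\mathrm P(\hat G=G^0)\to0$.

By Lemma 4, $L(G^\omega)\ge cq$ for every $\omega$. Each $\hat f_{-j,aa}$ has bias $O(m^2/n^2)$. It has variance $O(1/m)$, by (10) and the formula for fourth moments of Gaussian variables. Lemma 4 therefore gives $\mathrm EL(G^0)=O(rn^{1/5})$.

In case (i) this is $O(n^{3/5}\log n)$, while $q\asymp n^{4/5}$. In case (ii) it is $O(n^{1/5})$, while $q\asymp n^{4/15}$. In both cases $L(\hat G)/L(G^0)\to\infty$ in probability. □
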